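# A short proof of minimality for reductions of finite fuzzy Kripke models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen recently gave an algorithm for reducing a finite fuzzy Kripke model over a linear and complete residuated lattice. He proved that its output has the fewest states among all models with the same local assertions, and among all bisimilar models. The theorem assumes that the logic lacks the universal program and that the multiplication is right-continuous and strictly monotone with respect to 1. We give a simpler, self-contained proof under the same assumptions. If a competing finite model had no counterpart of a retained state, then some formula could be truncated at a constant without any effect in that model, while a single diamond would detect the truncation in the input model. The same tools give short proofs of Nguyen's two theorems on quotient models for right-continuous multiplication. The theorem on global assertions no longer needs disjunction in the language.

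## 1. Introduction

A minimization theorem makes two claims: the reduced model is equivalent to the original, and no equivalent model is smaller. The second claim is usually the harder one, because it concerns models of unknown shape. In the fuzzy setting there is a further complication. A transition of high degree to one state can replace a transition of lower degree to a merely similar state. Merging indistinguishable states and deleting unreachable ones therefore need not give a smallest model.

This work simplifies the proof that the algorithm of Nguyen [7] does give a smallest model, under the assumptions of [7].

### 1.1. Related work

Three works on minimization are closest to ours.

- Nguyen and Nguyen [8] proved that the quotient by the greatest fuzzy auto-bisimulation is minimal in fuzzy description logics under the Gödel semantics. Their result covers terminological axioms and, when the universal role is available, concept assertions.
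- Nguyen [6] treated concept assertions without the universal role, again under the Gödel semantics.
- Nguyen [7] considered finite fuzzy Kripke models over linear and complete residuated lattices with right-continuous multiplication. He extended the results on quotients [7, Theorems 3.10 and 4.1]. For logics without the universal program, and multiplication that is also strictly monotone with respect to 1, he gave an algorithm and proved its output minimal [7, Theorem 4.7]. We call this last result the *main theorem*.

The logical theory of fuzzy bisimulations over residuated lattices was developed in [5], following Hennessy and Milner [4]. The formulation of fuzzy bisimulations by relational inequalities goes back to Ćirić et al. [2]. Discarding dominated transitions is familiar from minimization up to simulation equivalence [1, 3], and our term "covered" follows [3].

### 1.2. Motivation

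The proof in [7] is the only earlier proof of the main theorem that we know. It turns a competing model into a bisimilar one by a Hennessy–Milner theorem for pairs of models. It then composes bisimulations and takes the greatest bisimulation between the competitor and the output. After moving forth and back along this relation, it converts the resulting degrees into logical similarity and transfers them to the input model. Finally, it applies an irredundancy lemma about the output [7, Lemmas 4.4 and 4.6].

Since the competitor is specified by values of formulas, it is natural to look instead for two formulas that refute it directly.

### 1.3. Our contributions

We prove the main theorem in full, including converse programs and nominals (Theorem 4.5). The algorithm is Nguyen's. We also keep his plan of restricting the greatest auto-bisimulation to the output and following the order in which states are added. The simplifications are the following.

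- **Minimality follows from comparing two formulas**, $\langle\alpha\rangle\chi$ and $\langle\alpha\rangle(\chi\wedge c)$ (Lemma 4.4). The argument never inspects a transition of the competitor and constructs no bisimulation with it.
- **Several ingredients disappear.** We do not need the irredundancy lemma, the closure of bisimulations under composition and suprema, the transitivity of bisimilarity, or the Hennessy–Milner theorem for two different models.
- **Bisimilarity follows from two lines of relational algebra** (Lemma 2.6). These serve both the algorithm and the quotient, and replace the elementwise arguments of [7, Lemmas 3.7 and 4.5].

Two background facts remain: invariance of formulas, and the Hennessy–Milner property within one model. For both, [7] refers to analogous proofs in [5]. We include proofs, so that nothing here depends on an external result.

For right-continuous multiplication, the two theorems on quotients then take a few lines each (Theorems 3.2 and 4.1). The first drops the hypothesis of [7, Theorem 3.10] that the language has disjunction.

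### 1.4. The structure of this work

Section 2 fixes the notation and proves the background facts. Section 3 deals with global assertions, and Section 4 with local assertions. Section 5 concludes. The main theorem needs only Section 2, the opening of Section 4, and Section 4.2.

## 2. Preliminaries

We use the notions of [7].

### 2.1. Residuated lattices and fuzzy sets

Throughout, $\mathcal L=\langle L,\le,\otimes,\Rightarrow,0,1\rangle$ is a linear and complete residuated lattice. That is, $L$ is a complete chain with bounds $0<1$, $\langle L,\otimes,1\rangle$ is a commutative monoid, and $a\otimes b\le c$ iff $a\le(b\Rightarrow c)$. We put $(a\Leftrightarrow b)=(a\Rightarrow b)\wedge(b\Rightarrow a)$.

It follows that $\otimes$ is monotone and distributes over suprema, that $a\otimes(a\Rightarrow b)\le b$, and that $(a\Rightarrow b)=1$ iff $a\le b$. Moreover, $(1\Rightarrow a)=(a\Leftrightarrow1)=a$ and $(a\Leftrightarrow b)\otimes(b\Leftrightarrow c)\le(a\Leftrightarrow c)$.

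The multiplication $\otimes$ is

- *right-continuous* if $a\otimes\bigwedge B=\bigwedge_{b\in B}(a\otimes b)$ for all $a\in L$ and non-empty $B\subseteq L$;
- *strictly monotone w.r.t. 1* if $a\otimes b<a$ whenever $a>0$ and $b<1$.

The product and Łukasiewicz t-norms have both properties.

Fuzzy sets and fuzzy relations are $L$-valued functions, ordered pointwise. Converse and composition are given by
$$R^-(y,x)=R(x,y),\qquad (R\circ S)(x,z)=\bigvee_y R(x,y)\otimes S(y,z).$$
Composition is associative and monotone, and it distributes over suprema. A *fuzzy equivalence relation* is a relation $R$ with $id\le R=R^-$ and $R\circ R\le R$. It satisfies $R\circ R=R$.

### 2.2. Fuzzy modal logics

Fix finite sets $\Sigma_A$ of actions, $\Sigma_P$ of propositions, $\Sigma_S$ of state names, and $\Sigma_O\subseteq\Sigma_S$ of nominals. Fix also a set $\Phi\subseteq\{\cup,\circ,*,\vee,\Box,C,U,O\}$ of features.

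The *basic programs* are the actions $\sigma$, their converses $\sigma^-$ if $C\in\Phi$, and the universal program $U$ if $U\in\Phi$. The *basic formulas* are the propositions and, if $O\in\Phi$, the nominals. The programs and formulas of the logic $fK^\Phi_{\mathcal L}$ are generated from these and the constants $a\in L$ by:

- $\varphi\wedge\psi$, $a\to\varphi$, $\varphi\to a$ and $\langle\alpha\rangle\varphi$;
- $\alpha\cup\beta$, $\alpha\circ\beta$, $\alpha^*$, $\varphi\vee\psi$ and $[\alpha]\varphi$, each when the corresponding feature is in $\Phi$;
- $\varphi\to\psi$ and the test $\varphi?$, when $\otimes=\wedge$.

As in [7], converses of complex programs are understood to have been pushed down to actions.

A *fuzzy Kripke model* $\mathcal M$ consists of a non-empty set $\Delta^{\mathcal M}$ of states, fuzzy subsets $p^{\mathcal M}$ for $p\in\Sigma_P$, fuzzy relations $\sigma^{\mathcal M}$ for $\sigma\in\Sigma_A$, and states $s^{\mathcal M}$ for $s\in\Sigma_S$. It is *finite* if $\Delta^{\mathcal M}$ is finite.

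A nominal $s$ has value 1 at $s^{\mathcal M}$ and 0 elsewhere. Constants denote themselves, and $\wedge,\vee,\to$ are evaluated pointwise by $\wedge,\vee,\Rightarrow$. The program $U$ denotes the constant relation 1. The constructors ${}^-,\cup,\circ$ denote converse, join and composition, and $\alpha^*$ denotes $\bigvee_{n\ge0}(\alpha^{\mathcal M})^n$. A test $\varphi?$ has value $\varphi^{\mathcal M}(x)$ at $(x,x)$ and 0 off the diagonal. Finally,
$$(\langle\alpha\rangle\varphi)^{\mathcal M}(x)=\bigvee_y\alpha^{\mathcal M}(x,y)\otimes\varphi^{\mathcal M}(y),\qquad
([\alpha]\varphi)^{\mathcal M}(x)=\bigwedge_y\bigl(\alpha^{\mathcal M}(x,y)\Rightarrow\varphi^{\mathcal M}(y)\bigr).$$

We call two states, of the same model or of different models, *twins* if every formula has the same value at both.

### 2.3. Fuzzy bisimulations between fuzzy Kripke models

**Definition 2.1.** A *fuzzy $\Phi$-bisimulation* between finite models $\mathcal M$ and $\mathcal N$ is a fuzzy relation $Z$ between their domains such that, for all basic formulas $\varphi$, basic programs $\alpha$ and states $x,x'$,
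$$Z(x,x')\le\bigl(\varphi^{\mathcal M}(x)\Leftrightarrow\varphi^{\mathcal N}(x')\bigr),\tag{1}$$
$$Z^-\circ\alpha^{\mathcal M}\le\alpha^{\mathcal N}\circ Z^-,\tag{2}$$
$$Z\circ\alpha^{\mathcal N}\le\alpha^{\mathcal M}\circ Z.\tag{3}$$
The models are *$\Phi$-bisimilar* if some such $Z$ has $Z(s^{\mathcal M},s^{\mathcal N})=1$ for all $s\in\Sigma_S$. If $\mathcal N=\mathcal M$, then $Z$ is a *fuzzy $\Phi$-auto-bisimulation*.

A non-empty finite supremum in a chain is attained. Hence (2) and (3) are equivalent to the elementwise forth and back conditions of [7, Definition 2.2] (cf. [5, Proposition 3.3]). Infinite models can be ignored in all minimality claims below, since they are larger than the finite models we construct.

**Lemma 2.2** (cf. [5, Lemma 4.2]). *A fuzzy $\Phi$-bisimulation $Z$ between finite models satisfies (1)–(3) for all formulas and programs. In particular, if $Z(x,x')=1$, then $x$ and $x'$ are twins.*

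*Proof.* We use simultaneous induction on formulas and programs, for $Z$ and the bisimulation $Z^-$ together. Put $d=Z(x,x')$. By symmetry, each step need only establish (2), or $d\otimes\varphi^{\mathcal M}(x)\le\varphi^{\mathcal N}(x')$.

Inequality (2) holds for identity relations and passes to compositions and suprema. This settles $\cup$, $\circ$ and $*$. Tests occur only when $d\otimes d=d$, and then $d\otimes\varphi^{\mathcal M}(x)\le\varphi^{\mathcal N}(x')\otimes d$, which is (2) for $\varphi?$.

Constants, $\wedge$ and $\vee$ are handled by monotonicity. For an implication, the hypotheses for $\varphi$ and $\psi$ give
$$d\otimes d\otimes(\varphi\to\psi)^{\mathcal M}(x)\otimes\varphi^{\mathcal N}(x')\le d\otimes\psi^{\mathcal M}(x)\le\psi^{\mathcal N}(x').$$
If $\varphi$ or $\psi$ is a constant, its factor $d$ is not needed. Otherwise $d\otimes d=d$. In both cases residuation gives the claim.

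For the modalities, (2) and (3) give, for all $y$ and $y'$,
$$d\otimes\alpha^{\mathcal M}(x,y)\otimes\varphi^{\mathcal M}(y)\le\bigvee_{v'}\alpha^{\mathcal N}(x',v')\otimes Z(y,v')\otimes\varphi^{\mathcal M}(y)\le(\langle\alpha\rangle\varphi)^{\mathcal N}(x'),$$
$$d\otimes\alpha^{\mathcal N}(x',y')\otimes([\alpha]\varphi)^{\mathcal M}(x)\le\bigvee_v Z(v,y')\otimes\varphi^{\mathcal M}(v)\le\varphi^{\mathcal N}(y').$$
Take the supremum over $y$ in the first line. In the second, residuate and take the infimum over $y'$. ∎

From now on, $\mathcal M$ is a finite model with domain $\Delta$. Formulas and programs written without a superscript are evaluated in $\mathcal M$.

For $y\in\Delta$, let $T_y$ be the set of formulas with value 1 at $y$. It contains the constant 1 and is closed under $\wedge$. For each formula $\varphi$, it also contains
$$\varphi_y=(\varphi\to b)\wedge(b\to\varphi),\qquad\text{where } b=\varphi(y).$$
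The *logical similarity* of $z,y\in\Delta$ is
$$D(z,y)=\bigwedge_\varphi\bigl(\varphi(z)\Leftrightarrow\varphi(y)\bigr)=\bigwedge_{\chi\in T_y}\chi(z).\tag{4}$$
The two infima range over the same values, because $(\varphi(z)\Leftrightarrow\varphi(y))=\varphi_y(z)$, and $\chi(z)=(\chi(z)\Leftrightarrow\chi(y))$ for $\chi\in T_y$. The first expression shows that $D$ is a fuzzy equivalence relation, and that $D(z,y)=1$ iff $z$ and $y$ are twins.

The next lemma is the usual device of conjoining finitely many separating formulas [4, 5, 7].

**Lemma 2.3.** *Let $y\in\Delta$.*

*(a) If a finite model $\mathcal N$ contains no twin of $y$, then there are $\chi\in T_y$ and $c<1$ such that $\chi^{\mathcal N}\le c$ at every state.*

*(b) Suppose $\otimes$ is right-continuous. Let $X\subseteq\Delta$, $f:X\to L$ and $a\in L$ satisfy $f(z)\otimes D(z,y)<a$ for all $z\in X$. Then some $\chi\in T_y$ satisfies $f(z)\otimes\chi(z)<a$ for all $z\in X$.*

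*Proof.* (a) Each state of $\mathcal N$ differs from $y$ on some $\varphi$, and so gives $\varphi_y$ a value below 1. Let $\chi$ be the conjunction of one such $\varphi_y$ for each state, and let $c$ be the maximum of $\chi^{\mathcal N}$.

(b) Let $z\in X$. By (4) and right-continuity, $\bigwedge_{\chi\in T_y}f(z)\otimes\chi(z)<a$. As $L$ is a chain, some $\chi_z\in T_y$ has $f(z)\otimes\chi_z(z)<a$. Take the conjunction of the $\chi_z$, or 1 if $X$ is empty. ∎

**Lemma 2.4** (cf. [5, Theorem 5.2]). *If $\otimes$ is right-continuous, then $D$ is the greatest fuzzy $\Phi$-auto-bisimulation of $\mathcal M$.*

*Proof.* By Lemma 2.2, every auto-bisimulation lies below $D$. The relation $D$ is symmetric and satisfies (1), so it remains to prove $D\circ\alpha\le\alpha\circ D$ for basic $\alpha$.

If this fails, then $(\alpha\circ D)(x',y)<a$ for some $x,x',y$ and $a=D(x',x)\otimes\alpha(x,y)$. Lemma 2.3(b), with $f=\alpha(x',\cdot)$, gives $\chi\in T_y$ such that $(\langle\alpha\rangle\chi)(x')<a$. This contradicts
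$$(\langle\alpha\rangle\chi)(x')\ge D(x',x)\otimes(\langle\alpha\rangle\chi)(x)\ge D(x',x)\otimes\alpha(x,y)=a.\qquad∎$$

In the rest of the work $\otimes$ is right-continuous, and $E=D$ denotes the greatest fuzzy $\Phi$-auto-bisimulation of $\mathcal M$. Two states with a common twin are twins of each other, which gives the following counting principle.

**Corollary 2.5.** *Let $X\subseteq\Delta$ satisfy $E(x,y)<1$ for all distinct $x,y\in X$. If every member of $X$ has a twin in $\mathcal N$, then $|\Delta^{\mathcal N}|\ge|X|$.*

For a model $\mathcal M'$ with domain $\Delta'\subseteq\Delta$, we write $\alpha'$ for $\alpha^{\mathcal M'}$, extended by 0 to $\Delta\times\Delta$.

**Lemma 2.6.** *Let $\mathcal M'$ have domain $\Delta'\subseteq\Delta$, inherit the values of propositions from $\mathcal M$, and satisfy $E(s^{\mathcal M},s^{\mathcal M'})=1$ for all $s\in\Sigma_S$. Suppose that, for every basic program $\alpha$,*
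$$\alpha'\le E\circ\alpha\circ E,\tag{5}$$
$$\alpha\le\alpha'\circ E\quad\text{on }\Delta'\times\Delta.\tag{6}$$
*Then $\mathcal M'$ is $\Phi$-bisimilar to $\mathcal M$, and $\varphi^{\mathcal M'}(x)=\varphi(x)$ for all formulas $\varphi$ and all $x\in\Delta'$.*

*Proof.* Let $Z$ be the restriction of $E$ to $\Delta\times\Delta'$. If $O\in\Phi$ and $s\in\Sigma_O$, then condition (1) for $E$ forces $s^{\mathcal M'}=s^{\mathcal M}$. Thus all basic formulas keep their values, and $Z$ inherits (1) from $E$. Conditions (2) and (3) for $Z$ follow from $E\circ\alpha\le\alpha\circ E$ and $E\circ E=E$:
$$E\circ\alpha\le\alpha\circ E\le\alpha'\circ E\circ E=\alpha'\circ E\quad\text{on }\Delta'\times\Delta,$$
$$E\circ\alpha'\le E\circ\alpha\circ E\le\alpha\circ E\circ E=\alpha\circ E\quad\text{on }\Delta\times\Delta'.$$
Since $Z(x,x)=1$ for $x\in\Delta'$, Lemma 2.2 gives the last assertion. ∎

## 3. Minimizing fuzzy Kripke models while preserving global assertions

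A *global assertion* of a model is a formula with value 1 at all its states. A *minimal reduction of $\mathcal M$ preserving global assertions* is a model with the fewest states among those having the same global assertions as $\mathcal M$.

The *quotient* $\mathcal M/_E$ of [7, 8] has the fuzzy sets $E(x,\cdot)$ as its states. Two of these coincide exactly when the corresponding states are twins. We may therefore take as its domain a set $\Delta'\subseteq\Delta$ containing one representative of each class of twins. Propositions keep their values, a name $s$ denotes the representative of $s^{\mathcal M}$, and an action $\sigma$ denotes the restriction of $E\circ\sigma\circ E$ to $\Delta'\times\Delta'$.

**Lemma 3.1.** *If $\otimes$ is right-continuous, then $\mathcal M/_E$ is $\Phi$-bisimilar to $\mathcal M$ and has the same global assertions.*

*Proof.* On $\Delta'\times\Delta'$ we have $\alpha'=E\circ\alpha\circ E$ for every basic program $\alpha$. For converses this follows from the symmetry of $E$, and for $U$ both sides are 1. So (5) holds. If $x\in\Delta'$ and $y'$ represents $y\in\Delta$, then $\alpha(x,y)\le\alpha'(x,y')=\alpha'(x,y')\otimes E(y',y)$, which gives (6).

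By Lemma 2.6, the models are bisimilar and formulas keep their values on $\Delta'$. As every state of $\mathcal M$ is a twin of its representative, the global assertions agree. ∎

**Theorem 3.2.** *Suppose $\otimes$ is right-continuous, and let $\mathcal M$ be a finite model with greatest fuzzy $\Phi$-auto-bisimulation $E$. Then $\mathcal M/_E$ is a minimal reduction of $\mathcal M$ preserving global assertions in $fK^\Phi_{\mathcal L}$, whether or not $\vee\in\Phi$.*

*Proof.* Let $\mathcal N$ be a finite model with the same global assertions as $\mathcal M$. Suppose some $y\in\Delta$ has no twin in $\mathcal N$, and take $\chi$ and $c$ from Lemma 2.3(a). Then $\chi\to c$ is a global assertion of $\mathcal N$, but has value $c<1$ at $y$. This is a contradiction, so Corollary 2.5 and Lemma 3.1 give the result. ∎

## 4. Minimizing fuzzy Kripke models while preserving local assertions

As in [7], we now assume $\Sigma_S\neq\emptyset$. A model $\mathcal N$ has *the same local assertions* as $\mathcal M$ if $s^{\mathcal M}$ and $s^{\mathcal N}$ are twins for every $s\in\Sigma_S$. Such a model with the fewest states is a *minimal reduction of $\mathcal M$ preserving local assertions*. A *minimal model $\Phi$-bisimilar to $\mathcal M$* is defined likewise.

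By Lemma 2.2, finite bisimilar models have the same local assertions. To prove that a finite model is minimal in both senses, it therefore suffices to show that

- it is $\Phi$-bisimilar to $\mathcal M$, and
- no finite model with the same local assertions as $\mathcal M$ has fewer states.

### 4.1. Case $U\in\Phi$

**Theorem 4.1.** *Suppose $U\in\Phi$ and $\otimes$ is right-continuous. Let $\mathcal M$ be a finite model with greatest fuzzy $(\Phi\setminus\{U\})$-auto-bisimulation $E$. Then $\mathcal M/_E$ is a minimal reduction of $\mathcal M$ preserving local assertions in $fK^\Phi_{\mathcal L}$, and a minimal model $\Phi$-bisimilar to $\mathcal M$.*

*Proof.* By Lemma 2.4 for $\Phi\setminus\{U\}$, the relation $E$ is reflexive and symmetric. Hence $E\circ U\le U=U\circ E$, and $E$ is also the greatest fuzzy $\Phi$-auto-bisimulation. Lemma 3.1 gives bisimilarity.

Let $\mathcal N$ be a finite model with the same local assertions as $\mathcal M$, and let $s\in\Sigma_S$. Suppose some $y\in\Delta$ has no twin in $\mathcal N$, and take $\chi$ and $c$ from Lemma 2.3(a). Then $\langle U\rangle\chi$ has value 1 at $s^{\mathcal M}$ and at most $c$ at $s^{\mathcal N}$. This is a contradiction, so Corollary 2.5 applies. ∎

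### 4.2. Case $U\notin\Phi$

Nguyen's algorithm builds a model $\mathcal M'$ on a growing set $\Delta'\subseteq\Delta$. States keep their values of propositions, and transition degrees are 0 until assigned. For $x\in\Delta'$, a basic program $\alpha$ and $y\in\Delta$, call the triple $(x,\alpha,y)$ *covered* if, at the current moment,
$$\alpha(x,y)\le(\alpha'\circ E)(x,y).$$
Equivalently, some $y'\in\Delta'$ satisfies $\alpha(x,y)\le\alpha'(x,y')\otimes E(y',y)$.

**Algorithm 1** ([7, Algorithm 1]). The input is $\mathcal M$ together with $E$.

1. Start with $\Delta'=\emptyset$. For each $s\in\Sigma_S$, let $s^{\mathcal M'}$ be a state $x\in\Delta'$ with $E(s^{\mathcal M},x)=1$. If there is none, add $s^{\mathcal M}$ to $\Delta'$ and use it.
2. While $\Delta'$ has an unprocessed state $x$, process it by examining all triples $(x,\alpha,y)$ with $\alpha$ basic and $\alpha(x,y)>0$. For each $\alpha$, take them in decreasing order of $\alpha(x,y)$. If the examined triple is not covered:
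   - Choose $y'\in\Delta'$ with $E(y,y')=1$. If there is none, add $y$ to $\Delta'$ and let $y'=y$.
   - Set $\alpha'(x,y'):=\alpha(x,y)$. For $\alpha=\sigma^-$, this sets $\sigma'(y',x)$.
3. Return $\mathcal M'$.

Distinct members $x,y$ of $\Delta'$ always satisfy $E(x,y)<1$. Each state is added and processed at most once, so the algorithm terminates. The arguments below apply however the remaining choices are made.

**Example 4.2** (adapted from [7, Example 4.2]). Let $\Phi=\emptyset$ and $\Delta=\{x,u,y\}$, where only $x$ is named. Let the non-zero values be
$$\sigma(x,u)=1,\quad\sigma(x,y)=0.9,\quad p(u)=0.9,\quad p(y)=0.8.$$
Under the Łukasiewicz semantics $E(u,y)=0.9$. The transition to $u$ then covers $(x,\sigma,y)$, and $y$ is omitted.

Under the product semantics $E(u,y)=8/9$, and $y$ is retained. To see why such a state is needed, take $\chi=(p\to0.8)\wedge(0.8\to p)$. For every $c<1$,
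$$(\langle\sigma\rangle(\chi\wedge c))(x)\le\max\{8/9,\ 0.9c\}<0.9=(\langle\sigma\rangle\chi)(x).$$
So $\chi$ cannot be bounded by $c$ in a model with the same local assertions. Every finite such model therefore has a state where $p$ equals $0.8$. ∎

**Lemma 4.3.** *Suppose $U\notin\Phi$ and $\otimes$ is right-continuous. Once Algorithm 1 has examined a triple, that triple is covered for the rest of the run. The output is $\Phi$-bisimilar to $\mathcal M$.*

*Proof.* Consider an assignment $\alpha'(x,y'):=\alpha(x,y)$. The triple $(x,\alpha,y)$ was not covered and $E(y',y)=1$, so the old value was smaller than the new one. Thus degrees never decrease, and covered triples stay covered. The assignment itself covers $(x,\alpha,y)$. This proves the first assertion, and hence (6) for the output.

The assigned value is $\alpha(x,y)\otimes E(y,y')\le(E\circ\alpha\circ E)(x,y')$. Since $E$ is symmetric, (5) for $\sigma$ at $(u,v)$ is the same inequality as (5) for $\sigma^-$ at $(v,u)$. Every assignment therefore preserves (5), from whichever end of the transition it is made. Now apply Lemma 2.6. ∎

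The key step is to carry out the truncation of Example 4.2 in general.

**Lemma 4.4.** *Suppose $U\notin\Phi$, and $\otimes$ is right-continuous and strictly monotone w.r.t. 1. Let $\mathcal N$ be a finite model with the same local assertions as $\mathcal M$. Then every state of $\mathcal M$ that Algorithm 1 adds to $\Delta'$ has a twin in $\mathcal N$.*

*Proof.* Suppose not, and let $y$ be the first added state without a twin in $\mathcal N$. Each $s^{\mathcal M}$ has the twin $s^{\mathcal N}$, so $y$ was added while a triple $(x,\alpha,y)$ was being examined. The earlier state $x$ has a twin $x'$ in $\mathcal N$.

Put $a=\alpha(x,y)>0$, and call $z\in\Delta$ *heavy* if $\alpha(x,z)>a$. When the algorithm reached $(x,\alpha,y)$, this triple was not covered. For heavy $z$, the triple $(x,\alpha,z)$ had already been examined, and so was covered by Lemma 4.3. With $\alpha'$ taken at that moment, every heavy $z$ therefore satisfies
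$$\alpha(x,z)\otimes E(z,y)\le(\alpha'\circ E)(x,z)\otimes E(z,y)\le(\alpha'\circ E)(x,y)<a.$$

Conjoin the formulas given by the two parts of Lemma 2.3. This yields $\chi\in T_y$ and $c<1$ such that $\chi^{\mathcal N}\le c$ everywhere, and $\alpha(x,z)\otimes\chi(z)<a$ for all heavy $z$. For every other $z$, strict monotonicity gives $\alpha(x,z)\otimes c\le a\otimes c<a$. Since $\Delta$ is finite,
$$(\langle\alpha\rangle(\chi\wedge c))(x)<a=\alpha(x,y)\otimes\chi(y)\le(\langle\alpha\rangle\chi)(x).$$

However, $\chi\wedge c$ and $\chi$ agree throughout $\mathcal N$. Hence $\langle\alpha\rangle(\chi\wedge c)$ and $\langle\alpha\rangle\chi$ have equal values at $x'$, and so also at its twin $x$. This is a contradiction. ∎

We obtain the main theorem.

**Theorem 4.5** ([7, Theorem 4.7]). *Suppose $U\notin\Phi$, and $\otimes$ is right-continuous and strictly monotone w.r.t. 1. Let $\mathcal M'$ be the output of Algorithm 1 on a finite model $\mathcal M$ and its greatest fuzzy $\Phi$-auto-bisimulation. Then $\mathcal M'$ is a minimal reduction of $\mathcal M$ preserving local assertions in $fK^\Phi_{\mathcal L}$, and a minimal model $\Phi$-bisimilar to $\mathcal M$.*

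*Proof.* By Lemma 4.3, $\mathcal M'$ is $\Phi$-bisimilar to $\mathcal M$. By Lemma 4.4 and Corollary 2.5, every finite model with the same local assertions as $\mathcal M$ has at least $|\Delta'|$ states. These are the two conditions listed at the beginning of Section 4. ∎

## 5. Discussion and conclusions

All three minimality theorems rest on one observation. If a finite model has no twin of $y$, then some formula $\chi$ that is true at $y$ is bounded in that model by a constant $c<1$. The theorems differ in how this bound is detected. For global assertions, $\chi\to c$ detects it. With the universal program, $\langle U\rangle\chi$ does. For a state retained by Algorithm 1, it is detected by comparing $\langle\alpha\rangle\chi$ with $\langle\alpha\rangle(\chi\wedge c)$ at the state from which $y$ was added.

The proof also locates the two assumptions on the multiplication. Right-continuity enters only through Lemma 2.3(b), where one formula replaces an infimum over formulas. Strict monotonicity w.r.t. 1 enters only through the inequality $a\otimes c<a$ in Lemma 4.4. That inequality can fail under the Gödel semantics, for which a different algorithm is given in [6].
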